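# Dimension-Free Loss Bounds for Bayesian Logistic Regression: Exact Characterization and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee showed that, on any sequence and in any dimension, the online loss of Bayesian logistic regression is at most twice the loss of any weight vector $\mathbf w$, plus $\|\mathbf w\|^2/2$. We ask which guarantees of this kind are true, and when they are the best that any algorithm can offer. First, we characterize all dimension-free bounds with a quadratic penalty that hold under an isotropic Gaussian prior. For the standard prior, the sharp factor is $\sqrt e$. Second, we show that Gaussian priors can be exactly optimal among all algorithms. With the penalty $\|\mathbf w\|^2/2$, the least achievable factor is $1.2002\ldots$, and prior variance $1.413\ldots$ achieves it. Further, for every radius and horizon, a Gaussian prior attains the dimension-free minimax regret with no error term. Finally, optimality fails for small penalties, where every prior needs essentially the square of the optimal factor.

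## 1 Introduction

Bayesian logistic regression can be updated one example at a time, and its guarantees need no assumptions on the data. Kakade and Ng [9] bounded its regret by a term of order $d\log T$ plus a penalty on the comparator's norm, for $T$ examples in dimension $d$. Kakade, Seeger and Foster [10] replaced this term by a log-determinant. Later work refined the dependence on the dimension and the norm [6, 7, 14] and reduced the computational cost [5, 8].

Banerjee [1] proved a guarantee that involves neither $d$ nor $T$. With the standard Gaussian prior, the cumulative loss satisfies

$$L(S)\le 2L_{\mathbf w}(S)+\tfrac12\|\mathbf w\|^2 \tag{1.1}$$

for every sequence $S$ and comparator $\mathbf w$. He observed that (1.1) and the bound of [9] are incomparable, and suggested using their minimum. This leaves two questions. What is the complete family of dimension-free bounds that the Bayesian model satisfies? Could another prior, or another algorithm, satisfy better ones?

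Our first main result answers the first question. For each prior variance $\tau$ there is an explicit scalar loss $\ell_\tau$, and a bound holds *if and only if* its loss function dominates a suitable rescaling of $\ell_\tau$. Thus a statement about all sequences in all dimensions reduces to an inequality in one real variable.

Our second set of results compares Bayesian models with arbitrary algorithms. The Gaussian prior is not conjugate to the logistic likelihood. Nevertheless, with the right variance it is exactly minimax for regret, and it attains the least factor that any algorithm can put in (1.1). In contrast, consider the penalty $a\|\mathbf w\|^2$ as $a\to0$. The best algorithm has a factor of order $e^{1/(8a)}$, while the best prior has a factor $e^{1/(4a)}$, up to a power of $a$.

Section 2 fixes notation. Section 3 proves the characterization, and Section 4 proves the optimality and suboptimality results. Section 5 discusses related techniques, and Section 6 lists what remains open.

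## 2 Background

**2.1 Online Logistic Regression.** Let $f(z)=1/(1+e^{-z})$ and $\ell(z)=-\log f(z)$. A sequence $S$ consists of $T$ examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ with $\|\mathbf x_t\|\le1$. All our lower bounds use unit vectors, which is the normalization of [1].

An algorithm sees $\mathbf x_t$, assigns probabilities to the two labels, and pays the negative logarithm of the probability of $y_t$. Its total loss is $L(S)$. A comparator pays $L_{\mathbf w}(S)=\sum_t\ell(y_t\langle\mathbf w,\mathbf x_t\rangle)$. By the chain rule, the Bayesian model with prior $P$ pays

$$-\log E_{\mathbf w\sim P}\prod_{t=1}^T f(y_t\langle \mathbf w,\mathbf x_t\rangle).$$

We write $L_\tau(S)$ for this loss when $P=N(\mathbf 0,\tau\mathbb I)$. Bayesian and comparator losses depend only on the products $y_t\mathbf x_t$, so in analyzing them we take all labels to be $+1$.

**2.2 Relative Loss Bounds.** An algorithm *satisfies the bound* $(c,a,\kappa)$ if

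$$L(S)\le cL_{\mathbf w}(S)+a\|\mathbf w\|^2+\kappa T\qquad\text{for all }d,T,S,\mathbf w .$$

We call $c$ the factor and $a$ the penalty. Thus (1.1) is the bound $(2,\frac12,0)$ for $\tau=1$. The log-determinant bound of [10], maximized over the inputs, is $(1,\frac1{2\tau},\frac12\log(1+\frac\tau4))$.

Let $H$ denote the binary entropy. We will use the elementary facts

$$\ell(z)=\sup_{0<\alpha<1}\{H(\alpha)-\alpha z\},\qquad \ell(z-r)\le e^r\ell(z)\quad(r\ge0). \tag{2.2}$$

Throughout, $g$ is a standard normal variable with distribution function $\Phi$, and $v$ abbreviates $\alpha(1-\alpha)$. Note that $H''(\alpha)=-1/v$.

**2.3 Log-concave Functions.** We use two classical theorems. Prékopa's theorem [13] states that marginals of log-concave functions are log-concave. Caffarelli's theorem [2], on the line, states that a distribution with a log-concave density relative to $N(0,\tau)$ is the law of $R(\sqrt\tau g)$ for a nondecreasing 1-Lipschitz map $R$.

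## 3 Loss Bounds for Gaussian Priors

**3.1 The Entropy of a Gaussian Prior.** For $0<\alpha<1$, let $\varphi_\alpha(x)=f(x)e^{-\alpha x}$. This function is log-concave, is at most 1, and vanishes at $\pm\infty$. Its logarithm is 1-Lipschitz. Define

$$H_\tau(\alpha)=-\log\max_{b\in\mathbb R}E\,\varphi_\alpha(b+\sqrt\tau g),\qquad \ell_\tau(z)=\sup_{0<\alpha<1}\{H_\tau(\alpha)-\alpha z\}.$$

At $\tau=0$ these are $H$ and $\ell$. Since $\varphi_\alpha$ is Lipschitz, $H_\tau(\alpha)$ is continuous in $\tau$. We also set

$$F(s)=-\log Ef(s+\sqrt\tau g),\qquad \alpha_\tau=-F'(0)=2Ef'(\sqrt\tau g)<\tfrac12 .$$

**Lemma 1** *Let $\tau>0$ and $0<\alpha<1$.*

*(i) $H_\tau(\alpha)=H_\tau(1-\alpha)\le H(\alpha)+\frac12\log(1+\tau v)$.*

*(ii) $H_\tau(\alpha)=\frac{\tau\alpha^2}2+\min_s\{F(s)+\alpha s\}$. In particular, $H_\tau(\alpha_\tau)=\log2+\frac{\tau\alpha_\tau^2}2$ and $H_\tau'(\alpha_\tau)=\tau\alpha_\tau$.*

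*(iii) The excess curvature $W=H''(\alpha)-H_\tau''(\alpha)$ is positive and satisfies $v\ge\frac1W-\frac2{W+\tau}$.*

*Proof.* (i) Symmetry follows from $\varphi_\alpha(x)=\varphi_{1-\alpha}(-x)$. For the inequality, note that $-\log\varphi_\alpha(x)=\log(e^{\alpha x}+e^{-(1-\alpha)x})$. Apply the Gibbs variational inequality with trial law $N(b,t)$, and then Jensen's inequality:

$$H_\tau(\alpha)\le\log\left(e^{\alpha b+\alpha^2t/2}+e^{-(1-\alpha)b+(1-\alpha)^2t/2}\right)+\frac12\left(\frac t\tau-1-\log\frac t\tau\right).$$

The minimum of the first term over $b$ is $H(\alpha)+tv/2$. Now take $t=\tau/(1+\tau v)$.

(ii) With $s=b-\tau\alpha$, completing the square gives

$$E\varphi_\alpha(b+\sqrt\tau g)=\exp\left(-F(s)-\alpha s-\tau\alpha^2/2\right).$$

This proves the formula, and the minimizer solves $-F'(s)=\alpha$.

Let $X$ have density proportional to $f(x)e^{-(x-s)^2/(2\tau)}$, and let $p=f(X)$. Then $-F'(s)=E(1-p)$ and $EX=s-\tau F'(s)$. These densities form an exponential family in $s$, so differentiating the two identities gives

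$$\operatorname{Cov}(p,X)=\tau F'',\qquad \operatorname{Var}X=\tau(1-\tau F''). \tag{3.3}$$

Both quantities are positive. Hence the minimizer $s$ is a smooth function of $\alpha$, and $H_\tau'(\alpha)=\tau\alpha+s$. At $\alpha=\alpha_\tau$ we have $s=0$ and $F(0)=\log 2$.

(iii) Let $U=-H_\tau''=1/F''-\tau>0$. Differentiating $F$ directly, with $f'=f(1-f)$, gives $F''=v-2\operatorname{Var}p$. By the Cauchy–Schwarz inequality and (3.3),

$$v\ge F''+\frac{2\tau (F'')^2}{1-\tau F''}=\frac{U+2\tau}{U(U+\tau)} .$$

Thus $vW=vU-1\ge\tau/(U+\tau)>0$. Substituting $U=W+1/v$ gives $W+vW(W+\tau)\ge\tau$, which is the claim. ∎

**3.2 An Upper Bound.** The next lemma removes the correlations between examples. It is a shifted form of Šidák's inequality [15] and also follows from the work of Nakamura and Tsuji [12]. We include a short direct proof.

**Lemma 2** *Let $\boldsymbol\xi$ be a centered Gaussian vector in $\mathbb R^T$ whose coordinates have variance at most $\tau$. For every $\boldsymbol\alpha\in(0,1)^T$ there is $\mathbf b\in\mathbb R^T$ such that*

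$$E\prod_t\varphi_{\alpha_t}(\xi_t+b_t)\ge\exp\Big(-\sum_tH_\tau(\alpha_t)\Big).$$

*Proof.* Suppose that $b_1,\dots,b_{t-1}$ have been chosen. Reweight the law of $\boldsymbol\xi$ by $\prod_{j<t}\varphi_{\alpha_j}(\xi_j+b_j)$ and normalize. If $\xi_t$ is nondegenerate, Prékopa's theorem shows that its new law has a log-concave density relative to $N(0,\operatorname{Var}\xi_t)$, and hence relative to $N(0,\tau)$. It is therefore the law of $R(\sqrt\tau g)$, with $R$ nondecreasing and 1-Lipschitz. If $\xi_t$ is degenerate, take $R=0$.

Let $m$ be the mode of $\varphi_{\alpha_t}$, and let $b$ attain the maximum defining $H_\tau(\alpha_t)$. Put $b_t=m-R(m-b)$. For every $x$, the point $R(x)+b_t$ lies between $m$ and $x+b$, so $\varphi_{\alpha_t}(R(x)+b_t)\ge\varphi_{\alpha_t}(x+b)$. Including the $t$-th factor therefore multiplies the expectation by at least $e^{-H_\tau(\alpha_t)}$. ∎

**Theorem 1** *For every $S$ and $\mathbf w$,*

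$$L_\tau(S)\le\sum_{t=1}^T\ell_\tau(y_t\langle\mathbf w,\mathbf x_t\rangle)+\frac{\|\mathbf w\|^2}{2\tau}.$$

*Proof.* Let $\boldsymbol\xi\sim N(\mathbf 0,C)$ with $C_{st}=\tau\langle\mathbf x_s,\mathbf x_t\rangle$, and define $\Lambda(\mathbf b)=-\log E\prod_tf(\xi_t+b_t)$. Then $\Lambda(\mathbf 0)=L_\tau(S)$, and $\Lambda$ is convex by Prékopa's theorem. Put $\boldsymbol\alpha=-\nabla\Lambda(\mathbf 0)$. Its coordinates are the posterior means of $f(-\xi_t)$, so they lie in $(0,1)$.

For every $\mathbf b$, a Gaussian change of measure and convexity give

$$\begin{aligned}\log E\prod_t\varphi_{\alpha_t}(\xi_t+b_t)&=-\langle\boldsymbol\alpha,\mathbf b\rangle+\tfrac12\boldsymbol\alpha^\top C\boldsymbol\alpha-\Lambda(\mathbf b-C\boldsymbol\alpha)\\&\le-\Lambda(\mathbf 0)-\tfrac12\boldsymbol\alpha^\top C\boldsymbol\alpha .\end{aligned}$$

Choosing $\mathbf b$ as in Lemma 2, we obtain

$$\begin{aligned}L_\tau(S)&\le\sum_tH_\tau(\alpha_t)-\frac\tau2\Big\|\sum_t\alpha_t\mathbf x_t\Big\|^2\\&\le\sum_t\big(H_\tau(\alpha_t)-\alpha_t\langle\mathbf w,\mathbf x_t\rangle\big)+\frac{\|\mathbf w\|^2}{2\tau}.\end{aligned}$$

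The $t$-th summand is at most $\ell_\tau(\langle\mathbf w,\mathbf x_t\rangle)$. ∎

**3.3 The Converse.** We now show that Theorem 1 implies every other bound of its form, whatever loss function is charged to the comparator.

**Theorem 2** *Let $a,\tau>0$ and let $\psi:\mathbb R\to\mathbb R$ be arbitrary. The inequality*

$$L_\tau(S)\le\sum_{t=1}^T\psi(y_t\langle\mathbf w,\mathbf x_t\rangle)+a\|\mathbf w\|^2 \tag{3.4}$$

*holds for all $d,T,S,\mathbf w$ if and only if there is a $\lambda$ with $|\lambda|\le\sqrt{2a\tau}$ such that $\psi(z)\ge\ell_\tau(\lambda z)$ for all $z$.*

*Proof.* For the "if" part, apply Theorem 1 to $\lambda\mathbf w$.

For the "only if" part, fix $\beta>0$, finitely many pairs $(z_i,\alpha_i)\in\mathbb R\times(0,1)$, and positive rational weights $\pi_i$ summing to 1. Take $T$ large with each $N_i=\pi_iT$ an integer, and let $\delta=(\beta T)^{-1/2}$. The $i$-th block of inputs is

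$$\mathbf x_{ij}=\delta z_i\mathbf e_0+\sqrt{1-\delta^2z_i^2}\;\mathbf u_{ij},\qquad j=1,\dots,N_i .$$

Here the $\mathbf u_{ij}$ are the unit vertices of a regular simplex centered at the origin. The simplices are orthogonal to each other and to the unit vector $\mathbf e_0$.

Under the prior, condition on $w_0=\langle\mathbf w,\mathbf e_0\rangle$. The blocks are then independent. Consider one block and drop its index. Its scores have the law of $m+\xi_j$, where $m=\delta zw_0$ and $\xi_j=\sqrt{\tau'}(g_j-\bar g)$. The $g_j$ are independent standard normals with average $\bar g$, and

$$\tau'=\tau(1-\delta^2z^2)\frac N{N-1}\longrightarrow\tau .$$

Since $\sum_j\xi_j=0$, the conditional likelihood of the block is $e^{N\alpha m}J(m)$, where $J(m)=E\prod_j\varphi_\alpha(m+\xi_j)$. Because $\bar g$ is independent of the $\xi_j$,

$$EJ(m+\sqrt{\tau'}\bar g)=\big(E\varphi_\alpha(m+\sqrt{\tau'}g)\big)^N\le e^{-NH_{\tau'}(\alpha)} .$$

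The function $\log J$ is $N$-Lipschitz and $E|\bar g|\le N^{-1/2}$. By Jensen's inequality, the left side is at least $J(m)e^{-\sqrt{\tau'N}}$. Hence $J(m)\le e^{-NH_\tau(\alpha)+o(T)}$, uniformly in $m$.

Multiply over the blocks and integrate over $w_0\sim N(0,\tau)$. With $\mu=\sum_i\pi_i\alpha_iz_i$, this gives

$$\frac{L_\tau(S)}T\ge\sum_i\pi_iH_\tau(\alpha_i)-\frac{\tau\mu^2}{2\beta}-o(1).$$

The comparator $\mathbf e_0/\delta$ has score $z_i$ on block $i$ and squared norm $\beta T$. Apply (3.4), let $T\to\infty$, and optimize over $\beta$:

$$\sum_i\pi_i\big(H_\tau(\alpha_i)-\psi(z_i)\big)\le\sqrt{2a\tau}\,|\mu| .$$

By continuity this holds for real weights as well. So the convex hull of the points $(\alpha z,\,H_\tau(\alpha)-\psi(z))$ is disjoint from the open convex cone $\{(x,y):y>\sqrt{2a\tau}|x|\}$. By separation, the hull lies below a line $y=\lambda x$ with $|\lambda|\le\sqrt{2a\tau}$. That is, $H_\tau(\alpha)-\alpha\lambda z\le\psi(z)$ for all $\alpha$ and $z$. ∎

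**Corollary 1** *The prior $N(\mathbf 0,\tau\mathbb I)$ satisfies the bound $(c,\frac1{2\tau},0)$ if and only if $c\ge e^{\tau/2}$. In particular, the sharp factor in (1.1) for the standard prior is $\sqrt e$.*

*Proof.* Lemma 1(i) gives $H_\tau(\alpha)\le H(\alpha)+\tau\alpha/2$. By (2.2), $\ell_\tau(z)\le\ell(z-\tau/2)\le e^{\tau/2}\ell(z)$, which proves sufficiency.

Conversely, taking $\alpha=-F'(z)$ in Lemma 1(ii) shows that $\ell_\tau\ge F$. By dominated convergence, $F(z)\sim e^{\tau/2-z}$ as $z\to\infty$. So $\ell_\tau(\lambda z)\le c\ell(z)$ with $|\lambda|\le1$ forces $\lambda=1$ and $c\ge e^{\tau/2}$. ∎

Lemma 1(i) also gives $\ell_\tau\le\ell+\frac12\log(1+\frac\tau4)$. Thus (1.1) and the dimension-free forms of the bounds in [9, 10] all come from upper estimates of the one function $\ell_\tau$.

## 4 Optimality of Bayesian Models

**4.1 A Tangency Criterion.** Consider a sequence with a single unit input $\mathbf x$. Every algorithm pays at least $\log2$ on one of the labels $y$, and the comparator may be $uy\mathbf x$. Hence every achievable bound obeys

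$$c\,\ell(u)+au^2+\kappa\ge\log2\qquad\text{for all }u. \tag{4.5}$$

We will show that Bayesian models can meet this constraint with equality. The right variance is expressed through

$$\theta(\tau)=\tau\alpha_\tau^2=\big(E[g\tanh(\sqrt\tau g/2)]\big)^2 ,$$

where the second form follows by Gaussian integration by parts. It shows that $\theta$ is continuous and strictly increasing, with $\theta(0)=0$.

**Lemma 3** *Let $c,u>0$, and set $q=f(-u)$, $a=\frac{cq}{2u}$ and $\kappa=\log2-c\ell(u)-au^2$. Suppose that $\theta(\tau)=cqu$ and that $k=\alpha_\tau/q\ge1$. Define*

$$\lambda=c/k,\qquad\Delta(\alpha)=cH(\alpha/k)+\kappa-H_\tau(\alpha).$$

*Then $\Delta(\alpha_\tau)=\Delta'(\alpha_\tau)=0$, and*

$$\Delta''(\alpha)=W-\frac{\lambda-1}v+\frac{\lambda(k-1)}{(1-\alpha)(k-\alpha)} . \tag{4.6}$$

*If $\Delta\ge0$ on $(0,1)$, then the prior $N(\mathbf 0,\tau\mathbb I)$ satisfies the bound $(c,a,\kappa)$.*

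*Proof.* The equation $\theta(\tau)=cqu$ alone gives

$$\lambda=cq/\alpha_\tau=\tau\alpha_\tau/u=\sqrt{2a\tau}. \tag{4.7}$$

We have $H(q)=\ell(u)+qu$ and $H'(q)=u$. Together with Lemma 1(ii), these give $\Delta(\alpha_\tau)=\Delta'(\alpha_\tau)=0$. The second derivative of $cH(\alpha/k)$ is $-\lambda(\frac1\alpha+\frac1{k-\alpha})$, which gives (4.6). Finally, if $\Delta\ge0$, then by (2.2)

$$H_\tau(\alpha)-\alpha\lambda z\le c\big(H(\alpha/k)-z\alpha/k\big)+\kappa\le c\ell(z)+\kappa,$$

and Theorem 2 applies. ∎

**4.2 Minimax Regret.** We first treat the factor $c=1$.

**Theorem 3** *Let $B>0$, $T\ge1$ and $u=B/\sqrt T$. There is a unique $\tau>0$ with $\theta(\tau)=u/(1+e^u)$. For this variance and every sequence of length $T$, in any dimension,*

$$L_\tau(S)-\min_{\|\mathbf w\|\le B}L_{\mathbf w}(S)\le T\log\frac2{1+e^{-u}} .$$

*If $d\ge T$, no algorithm has smaller worst-case regret. If $d\ge T\ge2$, every other variance has strictly larger worst-case regret.*

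*Proof.* Fix any variance $t$. By Lemma 1, $H_t-H$ is concave and symmetric about $\frac12$, so it is nondecreasing on $(0,\frac12]$. Therefore $t\alpha_t=H_t'(\alpha_t)\ge H'(\alpha_t)$, which says that $\alpha_t\ge f(-t\alpha_t)$.

The function $t\alpha_t=\sqrt{t\theta(t)}$ increases continuously from $0$ to $\infty$. Choose $t$ with $t\alpha_t=u$. Then $\theta(t)=u\alpha_t\ge uf(-u)$. So the required $\tau$ exists, is unique, and is at most $t$. In particular, $\tau\alpha_\tau\le u$.

With $c=1$, (4.7) now gives $\lambda\le1$ and $k=1/\lambda\ge1$. By (4.6), $\Delta$ is convex, and since it has a double zero it is nonnegative. For $\|\mathbf w\|^2\le u^2T$, Lemma 3 yields

$$L_\tau(S)-L_{\mathbf w}(S)\le(au^2+\kappa)T=T(\log2-\ell(u)),$$

which is the stated bound.

For the lower bound, present orthonormal inputs and choose at each step a label of predicted probability at most $\frac12$. The comparator $u\sum_ty_t\mathbf x_t$ has norm $B$ and loss $T\ell(u)$.

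For the last claim, take all labels $+1$ and perturb these inputs so that $\langle\mathbf x_1,\mathbf x_2\rangle=\eta$, with all other inner products unchanged. The comparator

$$\frac{u(\mathbf x_1+\mathbf x_2)}{\sqrt{1+\eta}}+u\sum_{j\ge3}\mathbf x_j$$

has norm $B$ and loss $2\ell(u\sqrt{1+\eta})+(T-2)\ell(u)$. The derivative of this loss at $\eta=0$ is $-uf(-u)$. The derivative of the Bayesian loss with variance $t$ is $-4t(Ef'(\sqrt tg))^2=-\theta(t)$. At $\eta=0$ the difference of the two losses equals the minimax value. Unless $\theta(t)=uf(-u)$, it exceeds that value for some small $\eta$. ∎

The minimax variance is not monotone in the radius, because $u/(1+e^u)$ is not. It behaves like $2u$ for small $u$, peaks at about $2.2$ near $u=1.28$, and then tends to zero. The standard prior of [1] is exactly minimax for two radii at once, approximately $0.43\sqrt T$ and $2.69\sqrt T$.

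The closest earlier result is that of Kakade, Seeger and Foster [10], who proved a minimax property of Bayesian prediction for Gaussian regression, where the prior is conjugate. For logistic regression, their optimized dimension-free bound is $T(\frac u2-\frac{u^2}{16}+O(u^3))$ for small $u$ and grows without limit in $u$. The bound of Theorem 3 is $T(\frac u2-\frac{u^2}8+O(u^4))$ and stays below $T\log 2$.

**4.3 The Optimal Factor.** Next, we determine the least number that can replace 2 in (1.1) when the algorithm is free to change.

**Theorem 4** *Let $u=0.46348\ldots$ solve $u(1+e^u)\ell(u)+u^2/2=\log2$, and let $c^*=u(1+e^u)=1.2002\ldots$. Let $\tau=1.413\ldots$ solve $\theta(\tau)=u^2$. Then, for all $d,T,S,\mathbf w$,*

$$L_\tau(S)\le c^*L_{\mathbf w}(S)+\tfrac12\|\mathbf w\|^2 .$$

*No algorithm satisfies this inequality with a smaller factor.*

*Proof.* The lower bound is (4.5). For the upper bound we use Lemma 3 with $c=c^*$. Then $a=\frac12$, $\kappa=0$, $\lambda=\sqrt\tau$ and $\alpha_\tau=u/\lambda$.

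We first locate the constants. To five decimals, the left side of the equation for $u$ is $0.69301$ at $0.4634$ and $0.69318$ at $0.4635$, so the root lies between these points. Evaluating the Gaussian integral gives $\theta(1.412)=0.21472$ and $\theta(1.4135)=0.21486$. Consequently,

$$1.412<\tau<1.4135,\quad 1.188<\lambda<1.189,\quad1.0092<k<1.0102,\quad\alpha_\tau>0.389 .$$

We show that $\Delta\ge0$ in three ranges.

*The range $0<\alpha\le0.1$.* Concavity of $H$ gives $kH(\alpha/k)\ge H(\alpha)$. By Lemma 1(i),

$$\Delta(\alpha)\ge0.188\,H(\alpha)-\tfrac12\log(1+\tau v).$$

The second derivative of the right side, multiplied by $v$, is at most

$$-0.188+\frac{\tau v}{1+\tau v}+\frac{\tau^2}2v(1-4v)\le-0.188+0.113+\frac1{16}<0 .$$

So the right side is concave. It vanishes at $0$ and exceeds $0.0611-0.0599$ at $0.1$. Hence it is nonnegative.

*The range $0.1\le\alpha\le\frac12$.* The function $\frac1W-\frac2{W+\tau}$ is convex for $0<W\le\tau$. Replacing it in Lemma 1(iii) by its tangent at $W=1$ gives $W\ge1.26-1.53v$. This inequality is trivially true if $W>\tau$. Next,

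$$\alpha(1-\alpha)^2(k-\alpha)\le\tfrac{27}{256}+\tfrac4{27}(k-1)<0.108<10\lambda(k-1),$$

so the last term of (4.6) is at least $0.1v$. Therefore

$$\Delta''(\alpha)\ge r(\alpha):=1.26-1.43v-0.189/v .$$

The function $r$ is increasing on $(0,\frac12]$, and $r(0.389)>0$. By Taylor's formula at $\alpha_\tau$,

$$\Delta(\alpha)\ge D(\alpha):=\int_\alpha^{\alpha_\tau}(x-\alpha)r(x)\,dx .$$

On the interval where $r\ge0$, the function $D$ is convex with minimum $D(\alpha_\tau)=0$. To the left of that interval it is concave. So it suffices to check the left endpoint. Integrating the three terms of $r$ gives, to five decimals,

$$D(0.1)\ge\int_{0.1}^{0.389}(x-0.1)r(x)\,dx=0.05262-0.01209-0.04021>0 .$$

*The range $\frac12<\alpha<1$.* Here $\frac{1-\alpha}k\le\frac\alpha k\le1-\frac{1-\alpha}k$, so $H(\frac\alpha k)\ge H(\frac{1-\alpha}k)$. Since $H_\tau$ is symmetric, $\Delta(\alpha)\ge\Delta(1-\alpha)\ge0$. ∎

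The optimal variance differs from the value $\tau=1/(2a)$ that the penalty suggests. Corollary 1 shows that this choice would cost the factor $\sqrt e\approx1.65$.

**4.4 Small Penalties.** On nearly separable data, good comparators have small loss and large norm, so a small penalty is worth a large factor. In this regime Bayesian models are no longer optimal.

Let $c_{\rm all}(a)$ be the infimum of the factors $c$ for which some algorithm satisfies the bound $(c,a,0)$. Let $c_{\rm Bayes}(a)$ be the same infimum over Bayesian logistic models, allowing an arbitrary prior on $\mathbb R^d$ for each $d$.

**Theorem 5** *For every $a>0$,*

$$e^{-1}e^{1/(8a)}\le c_{\rm all}(a)\le e^{1/(8a)},\qquad\frac{\sqrt{a/\pi}}{1+2a}\,e^{1/(4a)}\le c_{\rm Bayes}(a)\le e^{1/(4a)} .$$

*Hence $c_{\rm Bayes}(a)>c_{\rm all}(a)$ for $a\le\frac1{20}$, and $c_{\rm Bayes}(a)=c_{\rm all}(a)^{2-o(1)}$ as $a\to0$.*

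*Proof.* The upper bound on $c_{\rm Bayes}$ is Corollary 1. Both lower bounds use the inputs

$$\mathbf x_t=\delta\mathbf e_0+\sqrt{1-\delta^2}\,\mathbf e_t,\qquad t=1,\dots,T, \tag{4.8}$$

where $\mathbf e_0,\dots,\mathbf e_T$ is an orthonormal basis of $\mathbb R^{T+1}$.

*Upper bound on $c_{\rm all}$.* Let $\eta=1/(2a)$ and $\mathbf w_1=\mathbf 0$. At step $t$, let $z_t$ be the unique solution of

$$z_t+\tfrac\eta4\tanh(z_t/2)=\langle\mathbf w_t,\mathbf x_t\rangle ,$$

and assign probability $f(yz_t)$ to the label $y$. Then set $\beta_t=f(-y_tz_t)$ and $\mathbf w_{t+1}=\mathbf w_t+\eta\beta_ty_t\mathbf x_t$.

Let $m_t=y_t\langle\mathbf w,\mathbf x_t\rangle$. Since $\tanh(y_tz_t/2)=1-2\beta_t$ and $\ell'(y_tz_t)=-\beta_t$, we have

$$\begin{aligned}a\|\mathbf w-\mathbf w_t\|^2-a\|\mathbf w-\mathbf w_{t+1}\|^2&\ge\beta_t\big(m_t-y_t\langle\mathbf w_t,\mathbf x_t\rangle\big)-\tfrac\eta2\beta_t^2\\&=\beta_t\big(m_t-\tfrac\eta4-y_tz_t\big)\\&\ge\ell(y_tz_t)-\ell(m_t-\tfrac\eta4).\end{aligned}$$

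Summing over $t$ and using (2.2) gives the factor $e^{\eta/4}=e^{1/(8a)}$.

*Lower bound on $c_{\rm all}$.* Suppose that an algorithm satisfies $(c,a,0)$. By (4.5), $c\ge1$. We may assume that $p=c^2e^{-1/(2a)}<1$, since otherwise there is nothing to prove. Use (4.8) with $\delta=T^{-1/4}$, and draw independent labels equal to $-1$ with probability $p$. The algorithm's expected loss is at least $TH(p)\ge Tp\log(1/p)$. The comparator

$$\frac{\log(c/p)}\delta\,\mathbf e_0-\frac1{2a\sqrt{1-\delta^2}}\sum_{t:\,y_t=-1}\mathbf e_t$$

has margin $\log(c/p)$ on positive examples and $\log c$ on negative ones. Take expectations in the assumed bound, use $\ell(z)\le e^{-z}$, and let $T\to\infty$. This gives $p\log(1/p)\le2p+p/(4a)$, which rearranges to $\log c\ge\frac1{8a}-1$.

*Lower bound on $c_{\rm Bayes}$.* The function $\chi(y)=-\log\Phi(\sqrt y)$ is convex and decreasing on $[0,\infty)$, because $\Phi$ is log-concave and increasing. Let $z=1/(2a)$ and $\gamma=-\chi'(z)>0$. Use (4.8) with all labels $+1$, choosing $\delta$ so that

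$$\rho^2:=\frac{\delta^2}{1-\delta^2}=\frac{1-1/T}{2\gamma T}.$$

For the comparator $(z/\delta)\mathbf e_0$, the right side of the bound $(c,a,0)$ is

$$A=T\big(c\ell(z)+\gamma z\big)+O(1).$$

We first reduce to Gaussian priors. Let $h(\mathbf w)=\prod_tf(\langle\mathbf w,\mathbf x_t\rangle)$. A prior satisfying the bound has loss at most $A$ on every rotation of the sequence. Averaging the likelihood over rotations, we find a sphere about the origin, of some radius $R$, on which $h$ has average at least $e^{-A}$. Since $h$ is log-concave and at most 1,

$$h(s\mathbf w)\ge h(\mathbf w)\,2^{-(1-s)T}\qquad(0\le s\le1).$$

Let $\mathbf G$ be standard normal in $\mathbb R^{T+1}$, let $\varepsilon=T^{-1/4}$, and let $\sigma=R(1-\varepsilon/2)/\sqrt{T+1}$. With probability tending to 1, $\|\sigma\mathbf G\|$ lies in $[(1-\varepsilon)R,R]$. The direction of $\mathbf G$ is uniform and independent of its norm. Therefore

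$$Eh(\sigma\mathbf G)\ge e^{-A-o(T)} . \tag{4.9}$$

We now bound the left side for every $\sigma$. For all $s\ge0$ and all $m$, we have $Ef(s(m+g))\le\Phi(|m|)$. To see this, pair the values $y$ and $-y$ of $m+g$, use $f(sy)+f(-sy)=1$, and keep the larger of the two densities. Conditioning on $G_0$ and using the tangent to $\chi$ at $z$ gives

$$Eh(\sigma\mathbf G)\le Ee^{-T\chi(\rho^2G_0^2)}\le e^{-T(\chi(z)+\gamma z)}\,Ee^{T\gamma\rho^2G_0^2}=\sqrt T\,e^{-T(\chi(z)+\gamma z)} .$$

Comparing with (4.9) and letting $T\to\infty$ shows that $c\ell(z)\ge\chi(z)$. By the standard Gaussian tail estimate,

$$ce^{-z}\ge1-\Phi(\sqrt z)\ge\frac{\sqrt z}{1+z}\,\frac{e^{-z/2}}{\sqrt{2\pi}} .$$

Substituting $z=1/(2a)$ gives the claimed bound. The last two statements of the theorem follow by comparing the four bounds. ∎

## 5 Discussion

**5.1 Gaussian Correlation Inequalities.** The analyses in [1, 9, 10] compare the posterior with a Gaussian trial distribution. We use that device only for the scalar estimate in Lemma 1(i), together with the tilted Jensen bound used in variational inference [11]. The exact bound comes from a correlation inequality instead.

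Nakamura and Tsuji [12] extended the Gaussian correlation inequality to centered convex sets and log-concave functions, and a tilted version appears in [4]. Lemma 2 is a consequence for functions of one coordinate, since the maximizing shift centers each factor. Theorem 2 shows that, for dimension-free guarantees, this step loses nothing. On inputs of low effective rank, the log-determinant bound of [10] can still be much smaller than ours.

All the bounds for $L_\tau$ depend on the inputs only through their Gram matrix. They therefore apply to logistic Gaussian process classification with covariance $\tau K$, whenever $K(x,x)\le1$.

**5.2 Non-Bayesian Algorithms.** Asking for all achievable pairs of constants follows Vovk [16], who did so for finitely many experts. The algorithm in Theorem 5 is analyzed with the usual squared-distance potential [3]. Its prediction is shrunk by the derivative of $\ell(z)+\ell(-z)$, an idea used by Jézéquel, Gaillard and Rudi [8]. Each step costs $O(d)$ operations and one scalar equation. At the penalty of (1.1) its factor is $e^{1/4}\approx1.28$, between the optimum $1.2002\ldots$ and the factor $\sqrt e$ of the standard prior.

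## 6 Conclusion

One scalar function determines all dimension-free bounds with a quadratic penalty for Bayesian logistic regression with an isotropic Gaussian prior. This characterization shows that a Gaussian prior is exactly minimax for regret at every radius and horizon, and exactly optimal at the penalty considered by Banerjee. For small penalties, no prior comes close to the best algorithm.

Two questions remain open. We have proved that $c_{\rm Bayes}(a)=c_{\rm all}(a)$ at $a=\frac12$ and that equality fails for $a\le\frac1{20}$, but we have not determined the set of penalties for which it holds. Further, our results concern two classes. The correlation inequalities of [4, 12] also cover functions of several scores, but the curvature estimate of Lemma 1(iii) would need a replacement for multi-class models and conditional random fields.
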